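# Estimating the Bayesian Generalization Error of Singular Models When Training and Test Inputs Do Not Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under covariate shift, the test error is usually estimated by reweighting the training data. This is impossible when the test inputs lie outside the training support. In singular models such as neural networks, the formulas based on the inverse Fisher information are also unavailable. We show that the Bayesian test error can nevertheless be estimated from the posterior distribution and unlabeled test inputs alone. The estimator is one fixed expression in posterior cumulants of orders two and three. For analytic models with exponential-family outputs, compact parameter and input sets, and a training support of positive volume, its bias is $o(1/n)$ at every fixed realizable truth, uniformly over test distributions on a compact set. The error itself is of order $1/n$. We prove that no estimator of order $1/n$ in root mean square can in general have this property locally uniformly in the truth. For scalar outputs, we also construct asymptotically exact confidence intervals at a fixed truth and almost every test input.

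## 1. Introduction

A learning machine is often used on inputs unlike those on which it was trained. The situation in which the input distribution changes while the input-output relation stays the same is called *covariate shift* (Shimodaira, 2000). Before relying on a prediction in this situation, we would like to know how large its error is.

Two kinds of answers are available. If the test distribution has a density with respect to the training distribution, we can weight the training samples by that density (Shimodaira, 2000; Sugiyama et al., 2007; Iba & Yano, 2023). If the model is correct and regular, the posterior is asymptotically normal and its variance measures the error. Neither answer covers a neural network asked to extrapolate. There the density does not exist, and the model may be *singular*, meaning that its Fisher information is degenerate.

Yamazaki et al. (2007) studied Bayesian estimation in singular models under a change of distribution. They found that the test error depends on terms of the stochastic complexity that the algebraic geometrical method does not compute. They therefore gave a bound and a model selection criterion, both of which require the density ratio. Without overlap, their analysis leaves a separate calculation for each model, and that calculation needs the unknown truth.

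In this paper, we show that the posterior carries out this calculation by itself. Let $c_i$ be the posterior covariance between a prediction and the log likelihood of the $i$th sample. Let $c_{ij}$ be the third joint cumulant of the prediction and the log likelihoods of samples $i$ and $j$. Our main result is

$$E\big[(\text{posterior mean}-\text{true value})^2\big]=E\Big[\Big(\sum_i c_{ii}-2\sum_i c_i\Big)^2+\sum_i c_i^2-\sum_{i,j}c_{ij}^2\Big]+o\Big(\frac1n\Big).$$

It holds at a fixed truth, under standard analyticity and moment conditions, for every smooth prediction whose squared deviation is bounded by a multiple of the training Kullback divergence (Theorem 1). For a realizable analytic network trained on an input region of positive volume, this bound holds at every test input. We thus obtain an asymptotically unbiased estimator of the generalization error without overlap (Theorem 2). It uses no test labels, no density ratio, no refitting, and no information about the singularities.

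We also show that the restriction to a fixed truth cannot be removed (Theorem 3). Finally, the scaling relation behind the formula yields an asymptotically normal predictor with a consistent standard error (Theorem 4).

## 2. Bayesian estimation and its generalization error

This section fixes the setting and recalls the known asymptotic results.

### 2.1. Bayesian inference

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent samples from $r(y|x)q_0(dx)$, and let $E$ be the expectation over them. The learning machine is $p(y|x,w)$, with prior density $\varphi$ on $W\subset\mathbb R^d$. The posterior mean at inverse temperature $\beta$ is

$$\langle A\rangle_\beta=\frac{\int A(w)\prod_i p(Y_i|X_i,w)^\beta\varphi(w)dw}{\int\prod_i p(Y_i|X_i,w)^\beta\varphi(w)dw}.$$

We omit the subscript when $\beta=1$. For a test input distribution $q_1$, the generalization error is

$$G^1(n)=E\int r(y|x)\log\frac{r(y|x)}{\langle p(y|x,w)\rangle}\,dy\,q_1(dx).$$

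We write $G^0(n)$ when $q_1=q_0$.

### 2.2. Asymptotic generalization error

In realizable analytic models, $G^0(n)=\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold (Watanabe, 2009). Under covariate shift, Yamazaki et al. (2007) proved

$$G^1(n)\le \Big(\sup_x\frac{dq_1}{dq_0}(x)\Big)G^0(n).$$

This gives no information once $q_1$ has mass outside the support of $q_0$.

In a correct regular model, $nG^1(n)\to\frac12\mathrm{tr}(I_1I_0^{-1})$, where $I_j$ is the Fisher information under $q_j$. This limit can be read from the posterior variance. Example 1 below shows that, in singular models, the posterior variance can understate the error by an arbitrarily large factor.

## 3. Estimation of the generalization error under distribution change

We first treat the squared error of a general posterior mean and then apply the result to covariate shift.

### 3.1. Notations

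Let $w_0\in W$ maximize the expected training log likelihood, and put

$$\ell(z,w)=\log\frac{p(y|x,w)}{p(y|x,w_0)},\qquad K(w)=-E\,\ell(Z,w).$$

"Smooth" means $C^\infty$, and $C$ denotes constants that may change from line to line. We assume the following.

**(A1)** The set $W$ is compact and is the closure of its interior. It is defined by finitely many inequalities $\pi_j\ge0$, with $\pi_j$ analytic on a connected open set $W'\supset W$. On $W$, the prior is the product of a function analytic on $W'$ and a positive smooth function.

**(A2)** The function $\ell(z,\cdot)$ is smooth on $W'$. The suprema over $W$ of its absolute value and of the absolute value of each derivative have finite moments of all orders. The function $K$ is analytic on $W'$ and not identically zero, and $E\,\ell(Z,w)^2\le CK(w)$ on $W$.

**(A3)** The quantity of interest $A:W'\to\mathbb R^D$ is smooth, and for a given $\kappa>0$,
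$$|A(w)-A(w_0)|^2\le CK(w)^\kappa\qquad(w\in W).$$

The first two assumptions are of the usual kind in singular learning theory. They require neither identifiability nor realizability. The main case of (A3) is $\kappa=1$.

Write $L_i(w)=\log p(Y_i|X_i,w)$. A bar denotes posterior centering, as in $\bar A=A-\langle A\rangle$. Define

$$c_i=\langle\bar A\,\bar L_i\rangle,\qquad c_{ij}=\langle\bar A\,\bar L_i\bar L_j\rangle,$$

$$B=\sum_i c_{ii}-2\sum_i c_i,\qquad V_1=\sum_i c_ic_i^\top,\qquad V_2=\sum_{i,j}c_{ij}c_{ij}^\top,$$

and

$$R_n[A]=\kappa^{-2}\big\{BB^\top+(2\kappa-1)V_1-V_2\big\}.\tag{1}$$

None of these quantities involves $w_0$.

### 3.2. An identity for the squared error

**Theorem 1** *Under (A1), (A2) and (A3), the following limits exist, are finite, and are equal:*

$$\lim_{n\to\infty}n^\kappa E\big[(\langle A\rangle-A(w_0))(\langle A\rangle-A(w_0))^\top\big]=\lim_{n\to\infty}n^\kappa E\,R_n[A].$$

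*Moreover, $\sup_nE|n^\kappa R_n[A]|^p<\infty$ for every $p\ge1$.*

Appendix A contains the proof.

The left side is the whole mean squared error, including the squared bias. In singular models the bias can have the same order as the standard deviation, so an estimate of the sampling variance would not suffice.

### 3.3. Generalization error without overlap

We now consider the following learning machines.

**(B1)** With respect to a fixed base measure on $\mathbb R^D$,
$$p(y|x,w)=\exp\{y^\top f(x,w)-\psi(f(x,w))\},$$
where $\psi$ is finite on $\mathbb R^D$ and has a positive definite Hessian. The function $f$ is analytic on $\Omega\times W'$ and not constant in $w$, where $\Omega$ is a connected open set of inputs. The truth is $r(y|x)=p(y|x,w_0)$ for all $x\in\Omega$, and $q_0$ has compact support in $\Omega$.

This includes Gaussian regression with known variance, logistic and softmax classification, and Poisson regression. The function $f$ may be a network of any fixed depth and width with tanh, softplus or GELU units and softmax attention.

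**(B2)** One of the following holds.

1. The support of $q_0$ is not contained in the zero set of a nonzero analytic function on $\Omega$. Positive Lebesgue measure is sufficient.
2. The support of $q_0$ contains $d+1$ points whose tuple lies outside the null set $\mathcal N$ of Lemma 1.

**Lemma 1** *Assume (A1) and (B1). There is a Lebesgue null set $\mathcal N\subset\Omega^{d+1}$, not depending on $q_0$, with the following property. If (B2) holds, then (A2) holds, and for each compact $T\subset\Omega$,*

$$\sup_{x\in T}|f(x,w)-f(x,w_0)|^2\le C_TK(w)\qquad(w\in W).\tag{2}$$

Thus (A3) holds with $\kappa=1$ at every test input. Using this value in Eq. (1), we define the *posterior extrapolation criterion*

$$\mathrm{PEC}=\frac12\int\mathrm{tr}\Big\{\nabla^2\psi(\langle f(x,w)\rangle)\,R_n[f(x,\cdot)]\Big\}\,q_1(dx).\tag{3}$$

**Theorem 2** *Assume (A1), (B1) and (B2). There is an analytic function $S\ge0$ on $\Omega$, positive almost everywhere, such that*

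$$G^1(n)=\frac1n\int S\,dq_1+o\Big(\frac1n\Big),\qquad E[\mathrm{PEC}]=G^1(n)+o\Big(\frac1n\Big).$$

*For every compact $T\subset\Omega$, both remainders are uniform over all probability measures $q_1$ on $T$.*

The expectation of PEC is unchanged if $q_1$ in Eq. (3) is replaced by the empirical distribution of unlabeled test inputs drawn independently of the training samples.

**Corollary 1** *Under the same assumptions, if $q_1=q_0$, then $nE[\mathrm{PEC}]\to\lambda$.*

These three statements are proved in Appendix B.

**Example 1** *Let $y=|w|^2x+\varepsilon$ with standard normal noise. Take the uniform prior on the unit ball of $\mathbb R^d$, $d\ge2$, and let $w_0=0$. Let $q_0$ and $q_1$ have compactly supported densities with second moments $\sigma_0^2$ and $\sigma_1^2$. Here $K(w)=\sigma_0^2|w|^4/2$, so $\lambda=d/4$. Since $S(x)$ is proportional to $x^2$,*

$$\lim nG^1(n)=\lim nE[\mathrm{PEC}]=\frac{d\,\sigma_1^2}{4\sigma_0^2}.$$

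*The posterior density of $t=|w|^2$ on $[0,1]$ is proportional to*
$$t^{d/2-1}\exp\Big(t\sum_iX_iY_i-\frac{t^2}2\sum_iX_i^2\Big).$$
*By strong log-concavity, its variance is at most $\min(1,1/\sum_iX_i^2)$ (Brascamp & Lieb, 1976). Hence*

$$\limsup_n\,nE\Big[\frac12\int\langle\bar f(x,w)^2\rangle\,q_1(dx)\Big]\le\frac{\sigma_1^2}{2\sigma_0^2}.$$

*The estimate that is correct for regular models is too small here by a factor of at least $d/2$.*

### 3.4. Discussion of the theorems

#### 3.4.1. Why the error can be observed

The idea of the proof is as follows, for $\kappa=1$. In the limit, the rescaled error is a function $e(\gamma)$ of Gaussian noise $\gamma$. The rescaled prior is homogeneous under dilations centered at the truth. For such a prior, dilating the noise and changing the temperature have related effects on the posterior mean, and the second effect is observable. This relation shows that $\sqrt nB$ converges to $e+\mathcal Le$, where $\mathcal L$ is the Ornstein–Uhlenbeck operator.

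Now expand $e$ in Hermite polynomials. The component of degree $j$ contributes to $B^2$, $V_1$ and $V_2$ with weights $(1-j)^2$, $j$ and $j(j-1)$. Since

$$(1-j)^2+j-j(j-1)=1,$$

every component is counted exactly once. Third cumulants therefore suffice, however far the posterior is from normal. In a regular model $e$ is linear, and only $V_1$ survives.

#### 3.4.2. Scope

PEC estimates the Kullback divergence itself, with no unknown entropy term. It fluctuates on the scale $1/n$ and need not be nonnegative, and we do not claim consistency.

Theorem 2 uses realizability on the test region, which cannot be checked from training data without overlap. Under misspecification, Theorem 1 still gives the error relative to the limiting prediction $A(w_0)$, provided that its assumptions hold.

#### 3.4.3. Dependence on the true parameter

As is usual in singular learning theory, the truth is fixed as $n$ grows. One might hope for a criterion that also stays unbiased when the truth approaches a singularity. This is impossible even for one hidden unit.

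**Theorem 3** *Let $y=w_1\tanh(w_2x)+\varepsilon$, with standard normal noise and the uniform prior on $[-1,1]\times[1,2]$. Let $q_0$ be uniform on $[0,1]$, and let $q_1$ be the point mass at some $x_*>1$. Write $E_{n,t}$ and $G^1_t(n)$ for the expectation and the generalization error when the truth is $(n^{-1/2},t)$.*

*Let $\hat G_n$ be any statistics with $E[\hat G_n^2]=O(n^{-2})$ when $w_1=0$. Then there is $t\in[1,2]$ for which*
$$n\big(E_{n,t}\hat G_n-G^1_t(n)\big)\not\to0.$$

The proof is in Appendix C. This model satisfies the assumptions of Theorem 2 at every fixed truth, and PEC satisfies the moment condition.

## 4. Confidence intervals for extrapolated predictions

We now turn from the average error to an interval for a single prediction.

### 4.1. Definition

Let $A$ be scalar, and set $\beta=1/\log n$. Define

$$d_i=\beta\big(\langle AL_i\rangle_\beta-\langle A\rangle_\beta\langle L_i\rangle_\beta\big),\qquad \hat A=\langle A\rangle_\beta+2\sum_id_i,\qquad \hat s^2=\sum_id_i^2.$$

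A high temperature makes the response of the posterior to noise nearly linear. It can also create a bias of order $(n\beta)^{-1/2}$, which the term $2\sum_id_i$ removes.

### 4.2. Asymptotic normality

**Theorem 4** *Assume (A1), (A2) and (A3) with $\kappa=1$ and $D=1$. There is $\tau\ge0$ such that*

$$\sqrt n\,(\hat A-A(w_0))\to N(0,\tau^2)\ \text{in distribution},\qquad n\hat s^2\to\tau^2\ \text{in probability}.$$

*Under (A1), (B1) and (B2), with $D=1$ and $A=f(x,\cdot)$, we have $\tau>0$ for almost every $x\in\Omega$.*

We prove this in Appendix D. Whenever $\tau>0$, the interval $\hat A\pm z\hat s$ has limiting coverage $P(|N(0,1)|\le z)$. The statement concerns a fixed truth, and we do not claim uniform coverage near singularities. The remainder in the proof decreases only logarithmically.

### 4.3. Related works

Criteria for covariate shift were developed for regular models by Shimodaira (2000) and for linear regression by Sugiyama and Müller (2005). Ge et al. (2023) analyzed correct regular models without a bounded density ratio. Importance-weighted cross-validation (Sugiyama et al., 2007) and the posterior covariance information criterion (Iba & Yano, 2023) also apply to singular models. The latter extends WAIC (Watanabe, 2010) and is the closest predecessor of Theorem 2. Both allow misspecification, but both require importance weights. To our knowledge, no earlier single-posterior criterion covers singular models without overlap.

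The individual terms of Eq. (1) have been used in regular models. The term $V_1$ is the uncentered Bayesian infinitesimal jackknife (Giordano & Broderick, 2023; see also Efron, 2015). The term $B/2$ is the cumulant approximation to the jackknife bias (Iba, 2024). Adapting a jackknife to a known order of bias goes back to Schucany et al. (1971). Orthogonal expansions underlie the variance inequalities of Efron and Stein (1981) and Houdré and Kagan (1995). What is new here is a finite combination that recovers the full mean squared error in singular models.

Our proofs use the standard form, the limiting posterior and the radial integration by parts of Watanabe (2009; 2010). Nakamura and Matsugu (2026) applied these tools to posterior covariances between the losses on two distributions, assuming absolute continuity and domination of the losses. The dimension count for the second case of (B2) follows the idea of Sontag (2002). Theorem 3 uses the Hilbert space description of estimable functions due to Barankin (1949).

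The inverse temperature $1/\log n$ comes from WBIC (Watanabe, 2013). Elliott and Murfet studied posterior covariance estimators in singular models as $\beta\to0$; see the account in Nakamura and Matsugu (2026). Ray et al. (2026) proved asymptotic normality of tempered posterior means under regularity conditions. Subsampling (Politis & Romano, 1994) can also recover a limit law at a fixed truth, but it requires many refits at a smaller sample size.

## 5. Conclusions

For a correct analytic learning machine satisfying our assumptions, the leading Bayesian error outside the training support is the expectation of a universal expression in posterior cumulants. The coefficient that is hard to calculate from the singularities can therefore be estimated without knowing them. This holds at each fixed truth, and a locally uniform version with the same order of fluctuation is impossible in general. The same scaling relation gives asymptotically normal predictions.

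Our results concern exact posterior averages in fixed dimension. Monte Carlo error, performance at moderate sample sizes, and models that grow with $n$ remain to be studied.

## A. Proof of Theorem 1

Applying the scalar statement to $t^\top A$ for every $t\in\mathbb R^D$ gives the matrix statement, so we take $D=1$. Unmarked norms of functions are supremum norms.

### A.1. Standard form

We use resolution of singularities in the following form (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapters 2 and 6). There are a finite disjoint union $U$ of cubes $[0,1]^d$ and a map $g:U\to W$, analytic near each cube, such that

$$K(g(u))=\zeta(u)\sigma(u)^2,\qquad\sigma(u)=u^k,$$

and, for every measurable $\Phi\ge0$,

$$\int_W\Phi\varphi\,dw=\int_U\Phi(g(u))u^h\chi(u)du\ \ge\ C^{-1}\int_U\Phi(g(u))u^hdu.\tag{4}$$

The multi-indices $k,h$ depend on the cube, and $\zeta>0$ and $\chi\ge0$ are smooth.

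To obtain this form, resolve $K$, the $\pi_j$ and the analytic factor of the prior simultaneously. Keep the orthants mapped into $W$, insert a partition of unity, and replace $u_j$ by $u_j^2$ where necessary. The inequality holds because each chart is injective outside a null set. The compact set $g(U)$ has full prior mass and therefore equals $W$. In particular, $k\ne0$ on some cube.

**Lemma 2** *Let $H$ be a smooth, possibly random, function on $[0,1]^d$ with $EH(u)^2\le Cu^{2\gamma}$, where $\gamma\in[0,\infty)^d$. Put $l_j=\lceil\gamma_j\rceil$. Almost surely,*

$$\partial_j^iH=0\ \text{ on }\{u_j=0\}\qquad(1\le j\le d,\ 0\le i<l_j).\tag{5}$$

*Any smooth $H$ satisfying Eq. (5) equals $u^l\tilde H$, where $\|\tilde H\|_{C^r}\le C\|H\|_{C^{r+|l|}}$ for each $r$.*

*Proof.* Fix $u$ with $u_j=0$, and suppose that the derivatives in $u_j$ of orders below $i<l_j$ vanish there almost surely. Let $u(t)$ be $u$ with its $j$th coordinate replaced by $t$. Since $i<\gamma_j$, Fatou's lemma gives

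$$E\big(\partial_j^iH(u)/i!\big)^2\le\liminf_{t\downarrow0}t^{-2i}EH(u(t))^2=0.$$

Induction, a countable dense set of points $u$, and continuity prove Eq. (5). For the second statement, apply Taylor's formula with integral remainder in each coordinate in turn. ∎

By (A2), (A3) and Lemma 2,

$$\ell(z,g(u))=\sigma(u)a(z,u),\qquad A(g(u))-A(w_0)=\sigma(u)^\kappa A^*(u).$$

Here $Ea(Z,u)=-\zeta(u)\sigma(u)$, and every $C^r$ norm of $a(Z,\cdot)$ has all moments. The function $A^*$ is continuous, and it is smooth when $\kappa=1$. Put

$$\xi_n(u)=\frac1{\sqrt n}\sum_i\{a(Z_i,u)-Ea(Z,u)\},\qquad\rho_n(u,u')=\frac1n\sum_ia(Z_i,u)a(Z_i,u').$$

Let $\mathcal H$ be a Sobolev Hilbert space on $U$ of integer order greater than $d/2+1$, so that it embeds in $C^1(U)$. We apply the central limit theorem and moment inequalities in $\mathcal H$, and the law of large numbers in $C(U^2)$ (Ledoux & Talagrand, 1991). They give

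$$\xi_n\Rightarrow\xi\text{ in }\mathcal H,\qquad\|\rho_n-\rho_\infty\|\to0\text{ a.s.},\qquad\sup_nE\big(\|\xi_n\|_{\mathcal H}+\|\rho_n\|\big)^p<\infty\tag{6}$$

for every $p\ge1$. Here $\xi$ is centered Gaussian and $\rho_\infty(u,u')=E[a(Z,u)a(Z,u')]$. On $U_0=\{\sigma=0\}$ we have $Ea=0$, so $\rho_\infty$ is the covariance of $\xi$ there.

### A.2. Scaling limit of the prior

The threshold $\lambda$ is the minimum of $(h_j+1)/(2k_j)$ over all cubes and all $j$ with $k_j>0$. Let $m$ be the largest number of indices attaining it in one cube. For large real $N$, define a measure $\mu_N$ on the points $\theta=(s,u)\in[0,\infty)\times U$ by

$$\int\Phi\,d\mu_N=\frac{N^\lambda}{(\log N)^{m-1}}\int_U\Phi(\sqrt N\sigma(u),u)\,u^h\chi(u)du.$$

The next lemma is Watanabe's state density asymptotics, with the remainder that we need.

**Lemma 3** *There is a finite nonzero measure $\nu$ on $U_0$ such that $\mu_\infty=s^{2\lambda-1}ds\,\nu(du)$ has the following properties. If $\Phi$ is continuous and $|\Phi|\le e^{-s}$, then*
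$$\Big|\int\Phi\,d\mu_N\Big|\le C,\qquad \int\Phi\,d\mu_N\to\int\Phi\,d\mu_\infty.$$
*If $\Phi(s,\cdot)$ also has Lipschitz constant at most $e^{-s}$ on each cube, the difference from the limit is at most $C/\log N$. The constants do not depend on $\Phi$.*

*Proof.* Cubes with $k=0$ contribute $O(N^\lambda e^{-\sqrt N})$. On any other cube, let $\lambda'$ and $m'$ be its own minimum and multiplicity. Write $u=(v,v')$, where $v$ consists of the $m'$ minimizing coordinates, and let $k',h'$ be the exponents of $v'$.

Substitute $v_j=\exp(-t\omega_j/k_j)$, with $t>0$ and $\omega$ in the unit simplex. Then replace $t$ by $s=\sqrt Ne^{-t}v'^{k'}$, so that

$$t=L+\delta,\qquad L=\tfrac12\log N,\qquad\delta=\log(v'^{k'}/s).$$

Up to a positive constant, the unnormalized integral over the cube is

$$N^{-\lambda'}\iint1_{\{t>0\}}t^{m'-1}E_\omega\big[\chi(v,v')\Phi(s,v,v')\big]\,s^{2\lambda'-1}v'^{\,h'-2\lambda'k'}ds\,dv',$$

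where $\omega$ is uniform. Every exponent of $v'$ exceeds $-1$. Hence all powers of $|\delta|$ are integrable against $e^{-s}s^{2\lambda'-1}v'^{\,h'-2\lambda'k'}ds\,dv'$. After normalization, a cube with $(\lambda',m')\ne(\lambda,m)$ therefore contributes $O(1/\log N)$.

On the remaining cubes, $t/L\to1$ and $v\to0$ almost everywhere. Dominated convergence gives the bound and the limit. On each such cube, $\nu$ is a positive multiple of $\chi(0,v')v'^{\,h'-2\lambda k'}dv'$, placed at $v=0$. The rate follows from the Lipschitz condition and the bounds, valid for $L\ge1$,

$$\big|1_{\{t>0\}}(t/L)^{m-1}-1\big|\le\frac{C(1+|\delta|)^m}{L},\qquad E_\omega|v|\le\frac C{1+t}\le\frac{C(1+|\delta|)}L\quad(t>0).$$

Finally, apply Eq. (4) to $e^{-NK}$. The same calculation with $\chi=1$ shows that the normalized right side has a positive limit. Thus $\nu\ne0$. ∎

### A.3. The posterior as a function of the noise

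For $\eta\in C(U)$ and large $N\le\infty$, let $\langle\cdot\rangle_{N,\eta}$ be the expectation under the probability measure proportional to $e^\Lambda\mu_N$, where

$$\Lambda(\theta)=-\zeta(u)s^2+s\eta(u).$$

Double brackets denote the average over two independent draws $\theta,\theta'$. Bars and $\mathrm{Cov}$ now refer to this measure.

**Lemma 4** *For every $p>0$, we have $\langle s^p\rangle_{N,\eta}\le C_p(1+\|\eta\|)^p$, uniformly in large $N\le\infty$. Suppose that $N_j\to\infty$, with $N_j=\infty$ allowed, and that $\eta_j\to\eta$ uniformly. Then averages of continuous functions of finitely many independent draws, with polynomial growth in $s$, converge to their averages under $\langle\cdot\rangle_{\infty,\eta}$.*

*Proof.* Put $M=\|\eta\|$ and $\zeta_0=\min\zeta$. Since $sM\le s^2+M^2/4$, Lemma 3 gives
$$\int e^\Lambda d\mu_N\ge C^{-1}e^{-M^2/4}.$$
For a sufficiently large constant $C_1$ and $s\ge C_1(1+M)$, we have $\Lambda\le-\zeta_0s^2/2-M^2/4$. This region contributes at most $C\int s^pe^{-\zeta_0s^2/2}d\mu_N\le C_p$ to the moment, which proves the bound.

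Next, $e^{-\zeta s^2}|e^{s\eta_j}-e^{s\eta}|\le o(1)e^{-s}$. Lemma 3 therefore gives weak convergence of the probability measures, and hence of their products. The moment bound extends the convergence to functions of polynomial growth. ∎

For a symmetric $\rho\in C(U^2)$, set

$$\alpha(\theta)=s^\kappa A^*(u),\qquad Q(\theta,\theta')=ss'\rho(u,u').$$

Let $\bar Q$ be $Q$ centered in each of its two arguments. Define four functions of $(N,\eta,\rho)$:

$$e=\langle\alpha\rangle,\qquad b=\big\langle\bar\alpha(\theta)\{\bar Q(\theta,\theta)-2\Lambda(\theta)\}\big\rangle,$$

$$v_j=\big\langle\!\big\langle\bar\alpha(\theta)\bar\alpha(\theta')\bar Q(\theta,\theta')^j\big\rangle\!\big\rangle\qquad(j=1,2).$$

By Lemma 4, they converge when $N\to\infty$ and $\eta,\rho$ converge uniformly. Also, for some $p$,

$$e^2+b^2+|v_1|+|v_2|\le C\|A^*\|^2(1+\|\eta\|+\|\rho\|)^p.\tag{7}$$

At $(N,\eta,\rho)=(n,\xi_n,\rho_n)$, we have $s=\sqrt n\sigma(u)$ and $\Lambda=\sum_i\ell(Z_i,g(u))$. Thus $w=g(u)$ follows the posterior, and $\bar Q(\theta,\theta')=\sum_i\bar L_i(w)\bar L_i(w')$. The following equalities are therefore exact:

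$$e=n^{\kappa/2}(\langle A\rangle-A(w_0)),\qquad b=n^{\kappa/2}B,\qquad v_j=n^\kappa V_j.\tag{8}$$

Lemma 4 and Eq. (6) also give

$$E\langle K^{p/2}\rangle=O(n^{-p/2})\qquad(p>0).\tag{9}$$

### A.4. The identity in the limit

Let $N=\infty$. Then $s\partial_s\alpha=\kappa\alpha$ and $s\partial_s\Lambda=2\Lambda-s\eta$. Integrate $\partial_s(s^{2\lambda}e^\Lambda)$ and $\partial_s(s^{2\lambda}\alpha e^\Lambda)$ against $ds\,\nu(du)$. The boundary terms vanish, so

$$2\lambda+\langle2\Lambda-s\eta\rangle=0,\qquad(2\lambda+\kappa)\langle\alpha\rangle+\langle\alpha(2\Lambda-s\eta)\rangle=0.\tag{10}$$

Eliminating $\lambda$ gives the scaling relation

$$\kappa\langle\alpha\rangle+2\,\mathrm{Cov}(\alpha,\Lambda)=\mathrm{Cov}(\alpha,s\eta).\tag{11}$$

**Lemma 5** *At $(N,\eta,\rho)=(\infty,\xi,\rho_\infty)$,*
$$\kappa^2Ee^2=E\big[b^2+(2\kappa-1)v_1-v_2\big].$$

*Proof.* Take the Karhunen–Loève expansion $\xi=\sum_i\gamma_ia_i$. Here the $\gamma_i$ are independent standard normal variables, the $a_i\in\mathcal H$ are orthogonal, and $\sum_i\|a_i\|_{\mathcal H}^2<\infty$. We first use the truncations

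$$\eta=\sum_{i\le J}\gamma_ia_i,\qquad\rho(u,u')=\sum_{i\le J}a_i(u)a_i(u').$$

By Lemma 4, $e$ is a smooth function of $\gamma\in\mathbb R^J$, and all its derivatives grow at most polynomially. With $t_i(\theta)=sa_i(u)$,

$$\partial_ie=\langle\bar\alpha\,\bar t_i\rangle,\qquad\partial_i\partial_le=\langle\bar\alpha\,\bar t_i\bar t_l\rangle,\qquad\bar Q(\theta,\theta')=\sum_i\bar t_i(\theta)\bar t_i(\theta').$$

It follows that

$$v_1=\sum_i(\partial_ie)^2,\qquad v_2=\sum_{i,l}(\partial_i\partial_le)^2,$$

$$\langle\bar\alpha\,\bar Q(\theta,\theta)\rangle=\sum_i\partial_i^2e,\qquad\mathrm{Cov}(\alpha,s\eta)=\sum_i\gamma_i\partial_ie.$$

Equation (11) now gives

$$b=\kappa e+\mathcal Le,\qquad\mathcal L=\sum_i(\partial_i^2-\gamma_i\partial_i).$$

Let $e=\sum_{j\ge0}e_j$ be the orthogonal Hermite expansion by total degree, so that $\mathcal Le_j=-je_j$. Then

$$Eb^2=\sum_j(\kappa-j)^2Ee_j^2,\qquad Ev_1=\sum_jjEe_j^2,\qquad Ev_2=\sum_jj(j-1)Ee_j^2.$$

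Since $(\kappa-j)^2+(2\kappa-1)j-j(j-1)=\kappa^2$, the identity holds for each $J$.

As $J\to\infty$, $\eta\to\xi$ almost surely in $\mathcal H$, with $\|\eta\|_{\mathcal H}\le\|\xi\|_{\mathcal H}$. The kernels converge uniformly to the covariance of $\xi$. This covariance equals $\rho_\infty$ on $U_0^2$, and only values on $U_0^2$ matter when $N=\infty$. Lemma 4, Eq. (7) and dominated convergence finish the proof. ∎

By Eq. (6), Lemma 4 and the extended continuous mapping theorem, $(e,b,v_1,v_2)$ at $(n,\xi_n,\rho_n)$ converges in distribution to its value at $(\infty,\xi,\rho_\infty)$. Equations (6) and (7) bound all its moments, so the moments converge too. Equation (8) and Lemma 5 prove Theorem 1. ∎

## B. Proof of Lemma 1, Theorem 2 and Corollary 1

Write

$$\Delta(x,w)=f(x,w)-f(x,w_0),\qquad y_0(x)=\nabla\psi(f(x,w_0)),\qquad I(x)=\nabla^2\psi(f(x,w_0)).$$

Uniformly for $x$ in a compact set and $w\in W$,

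$$\ell(z,w)=(y-y_0)^\top\Delta-\tfrac12\Delta^\top I\Delta+O(|\Delta|^3),\tag{12}$$

where the remainder does not depend on $y$. Since $\psi$ is finite everywhere, it is analytic, and every exponential moment of $|y|$ is bounded uniformly over such $x$. Compactness of the support of $q_0$ then gives the analyticity of $K$ and the moment conditions in (A2). Since $\nabla^2\psi$ is positive definite,

$$C^{-1}\int|\Delta|^2dq_0\le K(w)\le C\int|\Delta|^2dq_0,\qquad E\ell^2\le CK(w).$$

The remaining condition $K\not\equiv0$ will follow from Eq. (2).

**Proof of Lemma 1.** Let $q$ be uniform on a fixed closed ball in $\Omega$. Apply the resolution of Section A.1 to the nonzero analytic function $\int|\Delta|^2dq$.

By Lemma 2, $\Delta(x,g(\cdot))$ satisfies Eq. (5) with $l=k$ for $q$-almost every $x$. These equations are analytic in $x$, so they hold throughout $\Omega$. Hence

$$\Delta(x,g(u))=\sigma(u)F(x,u).\tag{13}$$

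The integral remainder formula shows that $F$ is analytic near $\Omega\times U$. By continuity, $\int|F(x,u)|^2q(dx)=\zeta(u)>0$ on all of $U$. Thus $F(\cdot,u)$ is never identically zero.

Suppose that, for every $u$, the function $F(\cdot,u)$ is nonzero somewhere on the support of $q_0$. Then the continuous function $\int|F(x,u)|^2q_0(dx)$ has a positive minimum on $U$, so $K(g(u))\ge C^{-1}\sigma(u)^2$. Since $F$ is bounded on $T\times U$ and $g(U)=W$, Eq. (2) follows. In the first case of (B2), the supposition holds by definition.

For the second case, let $\mathcal N$ be the projection to $\Omega^{d+1}$ of

$$\{(x_0,\dots,x_d,u):F(x_i,u)=0\text{ for all }i\}.$$

At a zero $(x,u)$ of $F$, some component of $F(\cdot,u)$ has a finite order of vanishing. Some $x$-derivative $H$ of that component, possibly of order zero, therefore satisfies $H(x,u)=0$ and $\nabla_xH(x,u)\ne0$. Consequently the displayed set is covered by countably many manifolds

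$$\{H_i(x_i,u)=0,\ \nabla_xH_i(x_i,u)\ne0\ \text{ for }i=0,\dots,d\}.$$

Each has codimension $d+1$, while $u$ has only $d$ coordinates. Its dimension is thus smaller than that of $\Omega^{d+1}$, so $\mathcal N$ is null. If the support contains a tuple outside $\mathcal N$, the supposition again holds. ∎

**Proof of Theorem 2 and Corollary 1.** We return to the resolution of $K$. By Eq. (2) and Lemma 2, Eq. (13) holds for this resolution too, with a new analytic $F$.

Let $P(y)=\langle p(y|x,w)\rangle/r(y|x)=\langle e^\ell\rangle$. Equation (12) gives $|\log P|\le C(1+|y|)$ and

$$|P-1|\le\langle|\Delta|\rangle e^{C(1+|y|)},\qquad|P-1-(y-y_0)^\top\langle\Delta\rangle|\le\langle|\Delta|^2\rangle e^{C(1+|y|)}.$$

Since $\int rP\,dy=1$, the Kullback divergence at $x$ equals $\int r(P-1-\log P)dy$. Taylor's theorem and the inequality $\langle|\Delta|\rangle\langle|\Delta|^2\rangle\le\langle|\Delta|^3\rangle$ yield

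$$\int r(y|x)\log\frac{r(y|x)}{\langle p(y|x,w)\rangle}dy=\tfrac12\langle\Delta\rangle^\top I(x)\langle\Delta\rangle+O(\langle|\Delta|^3\rangle).\tag{14}$$

The constant is uniform over $x\in T$ and over true parameters in $W$. By Eqs. (2) and (9), the expected remainder is $O(n^{-3/2})$ uniformly on $T$.

Next, $\nabla^2\psi(\langle f\rangle)=I(x)+O(\langle|\Delta|\rangle)$. By Eqs. (6)–(9) and the Cauchy–Schwarz inequality, replacing this matrix by $I(x)$ in Eq. (3) changes the expectation by $O(n^{-3/2})$, again uniformly.

Theorem 1 now shows that, for a point mass at $x$, both $nG^1(n)$ and $nE[\mathrm{PEC}]$ tend to

$$S(x)=\tfrac12E\big[e(x)^\top I(x)e(x)\big],\qquad e(x)=\langle sF(x,u)\rangle_{\infty,\xi}.$$

The entries of $nE[\langle\Delta\rangle\langle\Delta\rangle^\top]$ and $nER_n[f(x,\cdot)]$ are bilinear forms in the components of $F(x,\cdot)\in C(U)$. By Eqs. (6) and (7), their norms are bounded uniformly in $n$. They are therefore equicontinuous in $x\in T$, and the convergence is uniform on $T$. Integration against $q_1$ proves both expansions.

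Near each $x$, the function $F$ has a bounded holomorphic extension in $x$, uniformly over the compact set $U$. Together with Lemma 4, this shows that $S$ is analytic.

It remains to show that $\int S\,dq_0=\lambda$, for which we repeat Watanabe's calculation. On $U_0$, Eq. (12) gives $a(z,u)=(y-y_0)^\top F(x,u)$ and

$$\rho_\infty(u,u')=\int F(x,u)^\top I(x)F(x,u')q_0(dx),\qquad2\zeta(u)=\rho_\infty(u,u).\tag{15}$$

Gaussian integration by parts, justified by the truncation in Lemma 5, gives
$$E\langle s\xi\rangle=E\big[\langle Q(\theta,\theta)\rangle-\langle\!\langle Q\rangle\!\rangle\big].$$
The first part of Eq. (10) then yields

$$2\lambda=E\langle2\zeta s^2-s\xi\rangle=E\langle\!\langle Q\rangle\!\rangle=2\int S\,dq_0.$$

This proves Corollary 1. It also shows that the nonnegative analytic function $S$ is not identically zero, so it is positive almost everywhere. ∎

## C. Proof of Theorem 3

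Let $E_0$ be the expectation when $w_1=0$, and put $h_t(x)=\tanh(tx)$. Let $\Gamma_{n,t}$ be the likelihood ratio of the sample under $(n^{-1/2},t)$ relative to $w_1=0$. Then

$$E_0[\Gamma_{n,t}\Gamma_{n,t'}]=\Big(\int_0^1e^{h_th_{t'}/n}dx\Big)^n\to\exp\int_0^1h_th_{t'}dx=E[\Gamma_t\Gamma_{t'}],\tag{16}$$

where

$$\Gamma_t=\exp\Big(\int_0^1h_t\,d\mathcal B-\frac12\int_0^1h_t^2dx\Big)$$

and $\mathcal B$ is a Brownian motion.

The map $t\mapsto h_t$ is holomorphic from the strip $\Sigma=\{|\mathrm{Im}\,t|<\pi/2\}$ to complex $L^2[0,1]$. The $j$th term of the Wiener chaos series of $\Gamma_t$ is holomorphic in $t$ and has squared norm $\|h_t\|_2^{2j}/j!$. The series converges locally uniformly, so $t\mapsto\Gamma_t$ is an $L^2$-valued holomorphic function on $\Sigma$.

Let $H_n$ be any statistics with $\sup_nE_0H_n^2<\infty$. By a diagonal argument, $E_{n,t}H_n=E_0[H_n\Gamma_{n,t}]$ converges along a subsequence to a limit $M(t)$ for every rational $t\in[1,2]$. By Eq. (16), all finite linear combinations satisfy

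$$\Big|\sum_j\omega_jM(t_j)\Big|\le C\Big\|\sum_j\omega_j\Gamma_{t_j}\Big\|_2.$$

The Riesz representation theorem gives $M(t)=E[H\Gamma_t]$ for some $H\in L^2$. Hence every such limit extends holomorphically to $\Sigma$.

Put $m_n=\sqrt n\langle f(x_*,w)\rangle$. By Eqs. (2) and (9), all its moments under $E_0$ are bounded. Equation (14) gives

$$2nG^1_t(n)=E_{n,t}\big(m_n-\tanh(tx_*)\big)^2+o(1).$$

Indeed, by the Cauchy–Schwarz inequality and Eq. (16), the remainder is at most

$$Cn\big(E_0\langle|f(x_*,w)-n^{-1/2}\tanh(tx_*)|^6\rangle\big)^{1/2}=O(n^{-1/2}).$$

Suppose that the theorem is false. Apply the preceding argument to $2n\hat G_n$, $m_n$ and $m_n^2$ along a common subsequence. We obtain functions $M_0,M_1,M_2$, holomorphic on $\Sigma$, such that

$$M_0(t)=M_2(t)-2M_1(t)\tanh(tx_*)+\tanh^2(tx_*)$$

for all rational $t\in[1,2]$. By the identity theorem, this is an equality of meromorphic functions on $\Sigma$.

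Since $x_*>1$, the point $t=\mathrm i\pi/(2x_*)$ lies in $\Sigma$. The last term has a double pole there, while the other terms have at most simple poles. This is a contradiction. ∎

## D. Proof of Theorem 4

Put $N=n\beta$ and $\eta_n=\sqrt\beta\,\xi_n$. With $s=\sqrt N\sigma(u)$,

$$\beta\sum_i\ell(Z_i,g(u))=-\zeta s^2+s\eta_n=\Lambda.$$

The tempered posterior is therefore represented by $\langle\cdot\rangle_{N,\eta_n}$, and $\alpha=\sqrt N(A-A(w_0))$. Direct substitution gives

$$\sqrt N(\hat A-A(w_0))=\langle\alpha\rangle+2\,\mathrm{Cov}(\alpha,\Lambda),\qquad d_i=\frac1n\langle\bar\alpha\,s\,a(Z_i,u)\rangle.\tag{17}$$

By Eq. (6), $\|\eta_n\|_{C^1}\to0$ in probability. On the event $\|\eta_n\|_{C^1}\le1$, every unnormalized integrand occurring in Eq. (11) is bounded by $Ce^{-s}$ and has Lipschitz constant at most $Ce^{-s}$ in $u$. The normalizing integral is bounded below. By Lemma 3, Eq. (11) therefore holds at finite $N$ with an error of at most $C/\log N$. Dividing the first part of Eq. (17) by $\sqrt\beta$, we get

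$$\sqrt n(\hat A-A(w_0))=\mathrm{Cov}_{N,\eta_n}(\alpha,s\xi_n)+O_p\Big(\frac1{\sqrt\beta\log N}\Big).$$

The remainder is $O_p((\log n)^{-1/2})$.

By Eq. (6), Lemma 4 and the extended continuous mapping theorem, the first term converges in distribution to $\mathrm{Cov}_{\infty,0}(\alpha,s\xi)$. The measure $\langle\cdot\rangle_{\infty,0}$ is deterministic, so this is a continuous linear functional of $\xi$. It is therefore centered Gaussian, with variance

$$\tau^2=v_1(\infty,0,\rho_\infty).$$

The second part of Eq. (17) gives $n\hat s^2=v_1(N,\eta_n,\rho_n)$, which tends to $\tau^2$ in probability.

For the last assertion, let

$$J(x,x')=\mathrm{Cov}_{\infty,0}\big(sF(x,u),sF(x',u)\big).$$

By Eq. (15), $\tau^2(x)=\int J(x,x')^2I(x')q_0(dx')$, which is analytic in $x$. Suppose that it vanishes identically. By continuity, $J(x,x)=0$ for each $x$ in the support of $q_0$, so $sF(x,u)$ is almost surely constant. Given $u$, the variable $s$ has a density. Hence $F(x,u)=0$ for $\nu$-almost every $u$.

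Fubini's theorem and Eq. (15) now imply that $\zeta=0$ $\nu$-almost everywhere, which contradicts $\zeta>0$ and $\nu\ne0$. Thus $\tau^2$ is a nonzero analytic function, and its zero set is null. ∎
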